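# Multi-head softmax attention has no bad local minima with a linear number of parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a multi-head softmax attention layer with enough heads has no bad local minima. The query, key, value and output matrices are all trained and unconstrained. The result holds for almost all input tokens, for all labels, and for all convex differentiable losses. Consider $N$ sequences with one prediction each, embedding and output dimension $d$, and head dimension $d_k$ above an absolute constant. For long contexts and $N$ up to order $d^2d_k$, we show that $O(N/d_k)$ heads suffice. This is within a constant factor of the number needed merely to fit the labels. The range of $N$ is also optimal up to a constant: beyond it, bad local minima can occur for every number of heads. For scalar outputs, about $N/d$ heads suffice.

## 1. Introduction

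A basic question in the theory of deep learning is whether a model has bad local minima once it is large enough to fit its training data. With a number of parameters proportional to the number of labels, their absence has been proven for networks with quadratic activations (Soltanolkotabi, Javanmard, & Lee, 2019; Ge, Wang, & Zhao, 2019; see also Du & Lee, 2018). Soltanolkotabi et al. asked for extensions to other activations and architectures. Such extensions cannot be taken for granted. With common smooth activations and generic inputs, fully connected networks of any width can have bad local minima once the sample size exceeds a quadratic function of the input dimension (Ding, Li, & Sun, 2019).

This paper studies the question for multi-head softmax attention (Vaswani et al., 2017). Existing guarantees for attention on a finite training set follow gradient descent from a suitable initialization (Wu, Liu, Chrysos, & Cevher, 2023; Deora, Ghaderi, Taheri, & Thrampoulidis, 2024; Song, Han, Zhang, Ding, & Hong, 2024). All critical points have been classified for particular data models, such as Gaussian mixtures (Gabet, Boursier, & Boyer, 2026). To our knowledge, it has been open whether adding heads removes all bad local minima for arbitrary labels, and how many heads this takes.

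We answer this question for one layer with one prediction per sequence. The answer has two parts. Up to a critical sample size, all local minima are global as soon as the number of parameters exceeds a constant multiple of the number of scalar labels. Above that sample size, no number of heads suffices in general. For long contexts, we determine the critical sample size up to a constant factor.

## 2. Preliminaries

### 2.1. Model

The $i$-th of $N$ training sequences consists of tokens $x_{i0},x_{i1},\dots,x_{iT}\in\mathbb R^d$. The prediction is made at the token $x_i:=x_{i0}$, which we call the query. It may be the most recent token or a classification token. For $A\in\mathbb R^{d\times d}$, define the attention weights and the corresponding mean and covariance by

$$
p_{it}(A)=\frac{\exp(x_{it}^\top Ax_i)}{\sum_{t'=0}^T\exp(x_{it'}^\top Ax_i)},\qquad
\mu_i(A)=\sum_{t=0}^Tp_{it}x_{it},\qquad
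C_i(A)=\sum_{t=0}^Tp_{it}(x_{it}-\mu_i)(x_{it}-\mu_i)^\top .
$$

The derivative of $\mu_i$ in a direction $A'$ is $C_i(A)A'x_i$. A layer with $H$ heads outputs

$$
f_i(\theta)=\sum_{h=1}^H O_hV_h\,\mu_i(K_h^\top Q_h)\in\mathbb R^{d_y}. \tag{1}
$$

The parameter $\theta$ consists of $Q_h,K_h\in\mathbb R^{d_k\times d}$, $V_h\in\mathbb R^{d_v\times d}$ and $O_h\in\mathbb R^{d_y\times d_v}$, where $d_k\le d$. The usual factor $1/\sqrt{d_k}$ is absorbed into $Q_h$. We write $\mu_{ih}$ and $C_{ih}$ for the values of $\mu_i$ and $C_i$ at $K_h^\top Q_h$.

**Remark 1** (*On merged query and key matrices*). Theoretical studies often replace $K_h^\top Q_h$ by one unconstrained matrix. Every local minimum of that model gives a local minimum of Eq. (1) with $d_k=d$, so our positive results apply to it.

### 2.2. Optimization problem

We consider

$$
\underset{\theta}{\text{minimize}}\quad L(\theta):=\sum_{i=1}^N\ell_i(f_i(\theta)). \tag{2}
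$$

The function $\ell_i:\mathbb R^{d_y}\to\mathbb R$ contains the $i$-th label. It may also contain a skip connection and a fixed linear readout. We compare local minima with

$$
L^*:=\sum_{i=1}^N\inf_{z}\ell_i(z),
$$

which is a lower bound on the loss of every predictor. "Almost all inputs" refers to Lebesgue measure on the collection $X\in\mathbb R^{N(T+1)d}$ of all tokens.

### 2.3. Background

The closest result on the required number of heads concerns expressivity. Mahdavi, Liao, and Thrampoulidis (2024) showed that $H$ heads can memorize on the order of $H\min(T,d_k)$ examples. They assume that contexts are shorter than $d$, that $d_v\ge d_y$, and that the tokens satisfy linear independence conditions. Their theorem constructs one good parameter and does not address other local minima.

A common route to landscape results is to find negative curvature at every suboptimal critical point. That property fails for Eq. (1). Suppose that $N>d$, and take the squared loss with labels $y_i$, not all zero, such that $\sum_iy_i\mu_i(0)^\top=0$. Then $L(\theta)=L(0)+O(\|\theta\|^4)$, so both the gradient and the Hessian vanish at the origin. Our proofs therefore work with the definition of a local minimum.

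## 3. Main results

Section 3.1 treats arbitrary output dimension, Section 3.2 gives a bound for scalar outputs, and Section 3.3 shows that the restriction on the sample size is necessary.

### 3.1. Result for arbitrary output dimension

Let $m=\min(d_k,T)$, and define

$$
\Delta:=\min_{j\in\{1,\dots,m\}}\max\left\{1+\frac{8d}{j},\ \ 3+j+4\sqrt{\frac{d\,d_k}{j}}+\frac{4N}{jd}\right\},
\qquad \rho:=d-\Delta. \tag{3}
$$

**Assumption A1.** The dimensions satisfy $\rho>0$.

**Assumption A2.** Each $\ell_i$ is convex and differentiable.

**Remark 2** (*On the size of $\rho$*). Taking $j=\lceil m/8\rceil$ shows that there is an absolute constant $c_0$ such that

$$
m\ge c_0\ \text{ and }\ N\le d^2m/c_0\quad\Longrightarrow\quad\rho\ge d/2 .
$$

Taking $j=\lceil\eta m\rceil$ with $\eta$ arbitrarily small shows that $\rho=(1-o(1))d$ when $m\to\infty$ and $N=o(d^2m)$. The bound is also useful at practical sizes. If $d=4096$, $d_k=128$, $T\ge128$ and $N\le10^6$, then $\rho>0.9d$. No upper bound on $T$ is needed.

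**Theorem 1.** *Suppose that Assumption A1 holds and*

$$
Hd_v>N\left(1+\frac{d_y+d_v}{\rho}\right). \tag{4}
$$

*Then, for almost all inputs and all losses satisfying Assumption A2, every local minimum $\theta$ of $L$ satisfies $L(\theta)=L^*$.*

The exceptional set of inputs does not depend on the losses. Thus the labels may be chosen adversarially after the inputs are drawn. If some $\ell_i$ does not attain its infimum, as with cross-entropy and one-hot labels, the theorem says that $L$ has no local minimum. For the squared loss, minimizers exist by Proposition 1 below.

**Remark 3** (*On the number of parameters*). In a standard layer, $d_y=d$ and $d_v=d_k$. There are then $4Hd_kd$ parameters and $Nd$ scalar labels. If $Hd_k<N/4$, the attainable outputs form a null set, so almost no labels can be fitted. If $\rho\ge d/2$, then $Hd_k>5N$ implies Eq. (4). If $\rho=(1-o(1))d$ and $d_k=o(d)$, the requirement becomes $Hd_k>(2+o(1))N$. Hence removing all bad local minima costs only a constant factor more than fitting the data.

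### 3.2. Result for scalar outputs

**Theorem 2.** *Suppose that Assumption A1 holds, $d_y=1$ and $H>N/\rho$. Then the conclusion of Theorem 1 holds for every $d_v\ge1$. The same number of heads suffices for every $d_y$ if each product $O_hV_h$ is replaced by one unconstrained matrix.*

For example, take $d=4096$, $H=32$, $d_k=d_v=128$ and $T\ge128$. Theorem 2 covers $118{,}000$ sequences with scalar labels. Theorem 1 covers $1{,}900$ sequences with labels in $\mathbb R^{4096}$.

**Proposition 1.** *Under the conditions of Theorem 1 or Theorem 2, for almost all inputs, the map $\theta\mapsto(f_1(\theta),\dots,f_N(\theta))$ is surjective.*

In particular, in the asymptotic regime of Remark 2, $H$ heads memorize $(1-o(1))Hd$ scalar labels on generic inputs, even when $T$ and $d_k$ are much smaller than $d$.

### 3.3. Result for large sample sizes

**Theorem 3.** *Suppose that $T\ge2d+1$ and $N\ge8d^2d_k$. There is a nonempty open set of inputs with the following property. For each input in this set and each $d_y$, there are labels for which the squared loss has a non-global local minimum for every $H\ge1$ and every $d_v\ge1$.*

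Suppose that $T\ge2d+1$ and $d_k\ge c_0$. By Theorems 1 and 3, adding heads removes all bad local minima, for almost all inputs and all labels, up to a sample size of order $d^2d_k$ and no further.

## 4. Proof idea and additional results

We repeatedly use the following observation.

> **(P)** If $\theta$ minimizes $L$ on an open ball, then every point of that ball with the same outputs $f_1,\dots,f_N$ is also a local minimum.

Comparing first-order conditions at such points is the technique of Kawaguchi and Bengio (2019, Lemma 2) for ResNets. Related arguments appear in Burer and Monteiro (2005) and Laurent and von Brecht (2018).

For each pair $(Q,K)$, fix a pair $(\bar Q,\bar K)$ of the same size such that $\bar K^\top\bar Q=K^\top Q$ and $\operatorname{rank}\bar K=d_k$. If $K$ has rank $d_k$, take $(\bar Q,\bar K)=(Q,K)$. Otherwise, enlarge the row space of $K$ to write $K=M\bar K$, and take $\bar Q=M^\top Q$.

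Given $\theta$, let $g_i=\nabla\ell_i(f_i(\theta))$. Define linear maps on $Y\in\mathbb R^{d_y\times d}$ by

$$
\Gamma_h(Y)=\sum_iC_{ih}Y^\top g_i\,x_i^\top,\qquad
D_h(Y)=\big(\bar K_h\Gamma_h(Y),\ \bar Q_h\Gamma_h(Y)^\top\big).
$$

These maps depend on $\theta$ only through $(Q_h,K_h)$ and the outputs.

**Lemma 1** (*Necessary conditions at a local minimum*). *If $\theta$ is a local minimum of $L$, then for every $h$,*

$$
O_h^\top\sum_ig_i\mu_{ih}^\top=0\qquad\text{and}\qquad D_h(O_hV_h)=0 .
$$

The second lemma concerns a single head. For $r\in\mathbb R^N$, let

$$
G_r(A)=\sum_ir_i\mu_i(A),\qquad
\Gamma_r(A,v)=\nabla_A\big(v^\top G_r(A)\big)=\sum_ir_iC_i(A)v\,x_i^\top .
$$

With $A=K^\top Q$, define the subspace

$$
\mathcal V_r(Q,K)=\{v\in\mathbb R^d:\ K\Gamma_r(A,v)=0,\ \ Q\Gamma_r(A,v)^\top=0\}.
$$

It consists of those $v$ for which $(Q,K)$ is a critical point of $v^\top G_r(K^\top Q)$.

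**Lemma 2** (*Uniform rank bound*). *Suppose that Assumption A1 holds. For almost all inputs, the following is true simultaneously for all $r\ne0$, all $Q$, and all $K$ of rank $d_k$:*

$$
G_r(K^\top Q)=0\quad\Longrightarrow\quad\dim\mathcal V_r(Q,K)\le\Delta .
$$

### 4.1. Proof overview of lemmas

Lemma 1 follows from the first-order conditions and, when $K_h$ is rank deficient, from (P).

In Lemma 2, the weights may depend on the inputs, so they cannot be treated as generic. As in other landscape results for generic data (Soudry & Carmon, 2016; Boumal, Voroninski, & Bandeira, 2016), we count dimensions. If the lemma failed on a set of positive measure, a counterexample could be continued smoothly over an open set of inputs. We then move a context token orthogonally to $Ax_i$. This leaves all attention weights unchanged, so the derivative is explicit. One such move rules out sparse $r$. When $r$ is not sparse, these moves generate more independent changes than the counterexample has parameters to compensate for.

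### 4.2. Proof overview of theorems

For Theorem 2, all perturbations of the value matrices in a subspace of codimension at most $N$ preserve the outputs. By (P) and Lemma 2, at a bad local minimum they would have to satisfy at least $\rho$ independent equations per head.

Theorem 1 needs two perturbations, because the loss gradients $g_i$ may all point in one output direction. We first perturb the output matrices in that direction, and then perturb the value matrices. The mixed difference of the resulting first-order conditions gives at least $\rho$ equations for each linear dependency among the $Hd_v$ features.

Theorem 3 uses pairs of sequences with equal means and covariances and opposite third moments.

## 5. Conclusion

For a standard attention layer on generic inputs, a constant factor of over-parameterization eliminates all bad local minima for all labels. For long contexts, this holds up to a sample size of order $d^2d_k$, and that order cannot be improved.

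The results have several limits. They concern one layer and one prediction per sequence. Inputs with exactly repeated tokens lie in a null set, and are covered only after an arbitrarily small random perturbation. We have not shown that the number of heads in Theorem 2 is necessary. Finally, the absence of bad local minima does not by itself imply convergence of gradient descent.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** The first identity is $\nabla_{V_h}L=0$. Let $\Gamma=\Gamma_h(O_hV_h)$. The chain rule gives

$$
0=\nabla_{Q_h}L=K_h\Gamma,\qquad 0=\nabla_{K_h}L=Q_h\Gamma^\top .
$$

If $K_h$ has rank $d_k$, this is the second identity.

Otherwise, choose $z\ne0$ with $K_h^\top z=0$. Replacing $Q_h$ by $Q_h+zw^\top$ changes neither $K_h^\top Q_h$ nor $\Gamma$. By (P), $(Q_h+zw^\top)\Gamma^\top=0$ for all small $w\in\mathbb R^d$. Hence $zw^\top\Gamma^\top=0$ for all such $w$. This gives $\Gamma=0$, and so $D_h(O_hV_h)=0$. □

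**Proof of Lemma 2.** Fix a minimizing $j$ in Eq. (3). Since $\Delta<d$, we have $j>8$. Let $s=\lfloor\Delta\rfloor+1$ and $u=s-j$. Then $\Delta<s\le d$, $u>3$, and

$$
s-1>\frac{8d}{j},\qquad s-1>4\sqrt{d\,d_k/j}. \tag{A.1}
$$

*General position.* Almost all inputs have the following two properties.

(i) Any $d$ or fewer queries are linearly independent.

(ii) For every $B\in\mathbb R^{j\times d}$ of rank $j$, at most $4d/T$ indices $i$ satisfy $e_i(B)\le j/2$, where

$$
e_i(B):=\dim\operatorname{span}\{B(x_{it}-x_{i0}):1\le t\le T\}.
$$

Property (i) is standard. For (ii), fix $B$. The $j\times T$ matrix with columns $B(x_{it}-x_{i0})$ is a surjective linear function of the $i$-th sequence. The condition that its rank is at most $\lfloor j/2\rfloor$ has codimension $(j-\lfloor j/2\rfloor)(T-\lfloor j/2\rfloor)\ge jT/4$. Imposing it on $b$ given sequences has codimension at least $bjT/4$. The matrix $B$ has $jd$ entries. Thus, if $b>4d/T$, the inputs for which such a $B$ exists form a semialgebraic set of positive codimension.

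*A smooth family of counterexamples.* Suppose that the lemma fails for an input $X$, at $(r,Q,K)$. Let $B$ consist of the first $j$ rows of $K$. An $s$-dimensional subspace of $\mathcal V_r(Q,K)$ meets $\ker B$ in dimension at least $u$. Hence there is $W\in\mathbb R^{d\times s}$ of rank $s$ whose columns lie in $\mathcal V_r(Q,K)$ and whose first $u$ columns form a matrix $W_1$ with $BW_1=0$.

For each possible support $S$ of $r$, the tuples $(X,r,Q,K,W)$ with these properties and with $G_r(K^\top Q)=0$ form a real analytic subset of an open set. Such a set is a countable union of analytic manifolds (Bierstone & Milman, 1988).

Suppose that the failing inputs do not form a null set. Then the projection of one of these manifolds onto $X$ has a non-null image. The critical values of a smooth map form a null set (Sard, 1942), so this projection is a submersion somewhere. We can therefore choose $(r,Q,K,W)$ as a smooth function of $X$ on a nonempty open set, with fixed support $S$.

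Fix a point of this open set that satisfies (i) and (ii). Let $n=|S|$ and $A=K^\top Q$.

*The support satisfies $n\ge s-1$.* Suppose that $n\le s-2$, and fix $i\in S$. The column space of $W$ contains a vector $v\ne0$ that is orthogonal to $Ax_i$ and to $\mu_l(A)$ for all $l\in S$.

Keep $v$ fixed, move the token $x_{i1}$ with velocity $v$, and differentiate the identity $v^\top G_r(A)=0$ along the family. The direct effect of this move on the attention weights is zero, because $v^\top Ax_i=0$. Thus

$$
0=\sum_{l\in S}\dot r_l\,v^\top\mu_l+\big\langle\Gamma_r(A,v),\ \dot K^\top Q+K^\top\dot Q\big\rangle+r_ip_{i1}\|v\|^2 .
$$

The first term vanishes by the choice of $v$. The second vanishes because $v\in\mathcal V_r(Q,K)$. The third is nonzero, which is a contradiction.

*Counting equations.* Let $\xi=((r_i)_{i\in S},Q,K,W_1)$, and define the tensor

$$
\Psi(X,\xi)=\sum_{i\in S}r_i\,\big(W_1^\top C_i(A)B^\top\big)\otimes x_i .
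$$

Every column $v$ of $W_1$ satisfies $B\Gamma_r(A,v)=0$, so $\Psi(X,\xi(X))=0$ throughout the family. The chain rule gives $\partial_X\Psi=-(\partial_\xi\Psi)(\partial_X\xi)$. Therefore

$$
\operatorname{rank}\partial_X\Psi\le n+2dd_k+ud. \tag{A.2}
$$

We now bound the same rank from below, with $\xi$ held fixed. Note that

$$
W_1^\top C_iB^\top=\sum_{t=0}^Tp_{it}\,(W_1^\top x_{it})(Bx_{it}-B\mu_i)^\top .
$$

For $i\in S$ and $t\ge1$, move $x_{it}$ in a direction $z$ that lies in the column space of $W_1$ and is orthogonal to $Ax_i$. The attention weights do not change. Since $Bz=0$, neither do $Bx_{it}$ and $B\mu_i$. The derivative of $\Psi$ is therefore

$$
r_ip_{it}\,(W_1^\top z)\otimes B(x_{it}-\mu_i)\otimes x_i. \tag{A.3}
$$

As $z$ varies, $W_1^\top z$ spans at least $u-1$ dimensions. As $t$ varies over $1,\dots,T$, the vectors $B(x_{it}-\mu_i)$ span $e_i(B)$ dimensions. Omitting $t=0$ loses nothing, because $\sum_{t=0}^Tp_{it}(x_{it}-\mu_i)=0$ and $p_{i0}>0$.

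By (ii) and Eq. (A.1), the number of indices with $e_i(B)\le j/2$ is at most $4d/T\le4d/j<n/2$. Hence there is $I\subseteq S$ with $\min(n/2,d)\le|I|\le d$ and $e_i(B)>j/2$ for all $i\in I$. By (i), the spaces spanned by the tensors in Eq. (A.3) for different $i\in I$ form a direct sum. It follows that $\operatorname{rank}\partial_X\Psi\ge(u-1)E$, where

$$
E:=\sum_{i\in I}e_i(B)\ \ge\ \frac j4\min(n,2d)\ \ge\ \frac{j(s-1)}4\ >\ 2d. \tag{A.4}
$$

Combining this with Eq. (A.2) and $ud\le uE/2$ yields

$$
u\le2+\frac{2n}{E}+\frac{4dd_k}{E}.
$$

By Eqs. (A.1) and (A.4),

$$
\frac{2n}E\le\max\left\{\frac8j,\frac{4N}{jd}\right\}\le1+\frac{4N}{jd},
\qquad
\frac{4dd_k}{E}\le\frac{16dd_k}{j(s-1)}\le4\sqrt{\frac{d\,d_k}j}.
$$

Thus $s=u+j\le\Delta$, which contradicts $s>\Delta$. □

## Appendix B. Proofs of the theorems

Throughout this appendix, the input is one for which Lemma 2 holds.

**Proof of Theorem 1.** Let $\theta$ be a local minimum. If every $g_i$ is zero, convexity gives $L(\theta)=L^*$. Suppose otherwise, and choose $e\in\mathbb R^{d_y}$ such that $r_i:=e^\top g_i$ is nonzero for some $i$. Write $\mathcal V_h=\mathcal V_r(\bar Q_h,\bar K_h)$. By the definitions,

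$$
D_h(ev^\top)=0\iff v\in\mathcal V_h. \tag{B.1}
$$

*Perturbing the output matrices.* Let

$$
\Lambda=\Big\{\lambda\in(\mathbb R^{d_v})^H:\ \sum_h\lambda_h^\top V_h\mu_{ih}=0\ \text{ for all }i\Big\},
$$

and let $\Lambda_h\subseteq\mathbb R^{d_v}$ be its projection onto the $h$-th block. Then

$$
\sum_h\dim\Lambda_h\ge\dim\Lambda\ge Hd_v-N. \tag{B.2}
$$

For $\lambda\in\Lambda$, replacing every $O_h$ by $O_h+e\lambda_h^\top$ preserves the outputs. For small $\lambda$, the new point is a local minimum by (P). Subtracting the first identity of Lemma 1 at the two points gives $\lambda_h\sum_ir_i\mu_{ih}^\top=0$. Hence $G_r(\bar K_h^\top\bar Q_h)=0$ whenever $\Lambda_h\ne\{0\}$. By Lemma 2,

$$
\Lambda_h\ne\{0\}\quad\Longrightarrow\quad d-\dim\mathcal V_h\ge\rho. \tag{B.3}
$$

*Perturbing the value matrices.* Choose small $\lambda^1,\dots,\lambda^{d_v}\in\Lambda$ such that $\lambda_h^1,\dots,\lambda_h^{d_v}$ span $\Lambda_h$ for every $h$. A generic choice works, because $\dim\Lambda_h\le d_v$. Set $\lambda^0=0$. Let $\mathcal U$ be the space of all $U\in(\mathbb R^{d_v\times d})^H$ such that

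$$
\sum_hO_hU_h\mu_{ih}=0\quad\text{and}\quad\sum_h(\lambda_h^a)^\top U_h\mu_{ih}=0\qquad(1\le i\le N,\ 1\le a\le d_v).
$$

Its codimension is at most $N(d_y+d_v)$.

For $U\in\mathcal U$ and $0\le a\le d_v$, the matrices $O_h+e(\lambda_h^a)^\top$ and $V_h+U_h$ give the same outputs as $\theta$. For small $U$, they define local minima with the same maps $D_h$. Lemma 1 gives

$$
D_h\Big(\big(O_h+e(\lambda_h^a)^\top\big)(V_h+U_h)\Big)=0 .
$$

Take the alternating sum of this identity at $(a,U)$, $(a,0)$, $(0,U)$ and $(0,0)$. The result is $D_h\big(e(\lambda_h^a)^\top U_h\big)=0$. By Eq. (B.1) and linearity, every $U\in\mathcal U$ satisfies

$$
U_h^\top\Lambda_h\subseteq\mathcal V_h\qquad\text{for all }h .
$$

These inclusions define a subspace of codimension $\sum_h\dim\Lambda_h\,(d-\dim\mathcal V_h)$. That subspace contains $\mathcal U$, so Eqs. (B.2) and (B.3) give

$$
\rho\,(Hd_v-N)\le N(d_y+d_v).
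$$

This contradicts Eq. (4). □

**Proof of Theorem 2.** Let $d_y=1$, and suppose that $r:=(g_i)_i$ is nonzero at a local minimum.

*Case of $O_h=0$ for some $h$.* The matrices $V_h,Q_h,K_h$ can then be changed without affecting the outputs. By (P) and $\nabla_{O_h}L=0$, we have $VG_r(K^\top Q)=0$ for all $(V,Q,K)$ near $(V_h,Q_h,K_h)$. Thus $G_r(K^\top Q)$ vanishes on an open set. At a point of this set where $K$ has rank $d_k$, we obtain $\mathcal V_r(Q,K)=\mathbb R^d$. This contradicts Lemma 2.

*Case of $O_h\ne0$ for all $h$.* Lemma 1 gives $\sum_ir_i\mu_{ih}=0$ for every $h$. Hence each $\mathcal V_h=\mathcal V_r(\bar Q_h,\bar K_h)$ has codimension at least $\rho$.

Let $(v_h)\in(\mathbb R^d)^H$ satisfy $\sum_hv_h^\top\mu_{ih}=0$ for all $i$, and choose $U_h$ with $O_hU_h=v_h^\top$. Adding a small multiple of $U$ to the value matrices preserves the outputs. By (P) and Lemma 1, $D_h(v_h^\top)=0$, that is, $v_h\in\mathcal V_h$. Thus $\prod_h\mathcal V_h$ contains a subspace of codimension at most $N$. This gives $H\rho\le N$, which is a contradiction.

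*Unconstrained matrices.* Suppose that $O_hV_h$ is replaced by $Y_h\in\mathbb R^{d_y\times d}$, and choose $e$ and $r$ as in the proof of Theorem 1. The condition $\nabla_{Y_h}L=0$ gives $\sum_ir_i\mu_{ih}=0$. The proof of Lemma 1 gives $D_h(Y_h)=0$ at every local minimum. The second case now applies with the perturbations $Y_h+ev_h^\top$. □

**Proof of Proposition 1.** We use the following standard fact. At a point where a smooth matrix function $M$ has maximal rank, $r^\top\dot Mv=0$ for every direction of differentiation, every left null vector $r$ and every right null vector $v$.

Let $M\in\mathbb R^{N\times Hd}$ have rows $(\mu_{i1}^\top,\dots,\mu_{iH}^\top)$. By analyticity, there is a dense open set of weights on which $M$ has maximal rank and every $K_h$ has rank $d_k$. Suppose that $r\ne0$ is a left null vector at such a point. The fact above shows that $\ker M\subseteq\prod_h\mathcal V_r(Q_h,K_h)$, so Lemma 2 gives $H\rho\le N$. The conditions of either theorem imply $H\rho>N$. Hence $M$ has rank $N$, which proves the claim in the setting of Theorem 2.

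In the setting of Theorem 1, let $\Phi\in\mathbb R^{N\times Hd_v}$ have rows $((V_1\mu_{i1})^\top,\dots,(V_H\mu_{iH})^\top)$. Choose weights at which $M$, $\Phi$, and all matrices obtained from $\Phi$ by deleting one head have maximal rank. By symmetry among the heads, the projections of $\ker\Phi$ onto the $H$ blocks have equal dimension. This dimension is positive because $Hd_v>N$.

Suppose that $r^\top\Phi=0$. Differentiating in $V_h$ gives $\lambda_h\sum_ir_i\mu_{ih}^\top=0$ for all $\lambda\in\ker\Phi$ and all $h$. Therefore $r^\top M=0$, and $r=0$. Thus $\Phi$ has rank $N$, and any outputs can be obtained by solving for the matrices $O_h$. □

## Appendix C. On the assumption on the sample size

As in the construction of Ding et al. (2019) for fully connected networks, we choose the residuals to satisfy linear equations and sign conditions, and then define the labels from them.

**Proof of Theorem 3.** Let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$. Fix a matrix $A_1$ of rank $d_k$, and let $\mathcal T$ be the tangent space at $A_1$ of the manifold of matrices of rank $d_k$. Its dimension is at most $2dd_k$. It is also the tangent space at $\tau A_1$ for every $\tau>0$.

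For a sequence with tokens $x_t$, query $x$, attention weights $p_t$, mean $\mu$ and covariance $C$, define

$$
\varphi=\big(\mu,\ Cb_1x^\top,\ (CA'x)_{A'}\big),\qquad
\Sigma=\sum_tp_t\,\big(b_1^\top(x_t-\mu)\big)\,(x_t-\mu)(x_t-\mu)^\top,
$$

where $A'$ runs over a basis of $\mathcal T$. The vector $\varphi$ is a fixed linear function of $(\mu,C\otimes x)$. Let $\mathcal F$ be the span of its values over all $\mu,x\in\mathbb R^d$ and all symmetric $C$. Then

$$
q:=\dim\mathcal F\le d+d^2+2d^2d_k\le4d^2d_k .
$$

The second derivative of $b_1^\top\mu(A)$ in any direction $A'$ is $(A'x)^\top\Sigma(A'x)$.

*Pairs of sequences at $A=0$.* There are vectors $z_0=0,z_1,\dots,z_T$ such that

$$
\sum_tz_t=0,\qquad\sum_t(b_1^\top z_t)\,z_tz_t^\top\succ0. \tag{C.1}
$$

Indeed, take the $2d-2$ vectors $b_1\pm b_l$ with $l\ge2$, the vector $4d\,b_1$, two copies of $-(3d-1)b_1$, and zeros. This is possible because $T\ge2d+1$.

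For any $x$, consider the sequences $(x+z_t)_t$ and $(x-z_t)_t$ under uniform attention. They have the same query $x$, the same mean $x$ and the same covariance $C\succ0$, and hence the same $\varphi$. The first has $\Sigma\succ0$ and the second has $\Sigma\prec0$.

Eq. (C.1) is preserved when a linear map close to the identity is applied to all $z_t$. Thus $C$ can range over an open set of symmetric matrices, while $x$ is arbitrary. The resulting vectors $\varphi$ span $\mathcal F$. Choose $q$ pairs whose vectors $\varphi$ form a basis. Their queries span $\mathbb R^d$, because $\mu=x$ is a component of $\varphi$. Since $N\ge2q$, we can complete these pairs to a training set with arbitrary further sequences.

*The residuals.* Perturb all tokens slightly, and evaluate everything at $A_0=\tau A_1$ with $\tau>0$ small. Set $r_i=-1$ on the second member of each pair and $r_i=0$ on the further sequences. The vectors $\varphi_i$ of the first members remain a basis of $\mathcal F$. We can therefore choose their coefficients $r_i$, close to $1$, so that $\sum_ir_i\varphi_i=0$. Moreover, $r_i\Sigma_i\succ0$ whenever $r_i\ne0$, and the corresponding queries still span $\mathbb R^d$.

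It follows that $G_r(A_0)=0$ and that the derivative of $G_r$ at $A_0$ vanishes on $\mathcal T$. It also follows that $b_1^\top G_r$ has zero gradient and a positive definite Hessian at $A_0$. Hence there are $c_1,c_2>0$ such that every $A$ of rank at most $d_k$ near $A_0$ satisfies

$$
b_1^\top G_r(A)\ge c_1\|A-A_0\|^2,\qquad\|G_r(A)\|\le c_2\|A-A_0\|^2 .
$$

In particular, $v^\top G_r(A)\ge0$ for all such $A$ and all $v$ near $b_1$.

*The local minimum.* Fix a unit vector $e\in\mathbb R^{d_y}$ and a number $\eta>0$. Let $\ell_i(z)=\frac12\|z-y_i\|^2$ with

$$
y_i=\big(\eta\,b_1^\top\mu_i(A_0)-r_i\big)e .
$$

Choose $\theta$ with $K_h^\top Q_h=A_0$ and $O_hV_h=(\eta/H)\,eb_1^\top$ for all $h$. Then $g_i=r_ie$ and $L(\theta)=\frac12\|r\|^2$. By convexity, every $\theta'$ near $\theta$ satisfies

$$
L(\theta')-L(\theta)\ge\sum_ir_i\,e^\top\big(f_i(\theta')-f_i(\theta)\big)=\sum_he^\top O_h'V_h'\,G_r(K_h'^\top Q_h')\ge0 .
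$$

Thus $\theta$ is a local minimum.

Finally, choose $A$ of rank $d_k$ with $G_r(A)\ne0$. Take one head with $K^\top Q=A$ and $OV=-\kappa\,e\,G_r(A)^\top$, and set the other heads to zero. At $\eta=0$, the loss of this parameter is

$$
\tfrac12\|r\|^2-\kappa\|G_r(A)\|^2+O(\kappa^2),
$$

which is less than $\frac12\|r\|^2$ for small $\kappa>0$. The strict inequality persists for small $\eta>0$, independently of $H$ and $d_v$. Hence $\theta$ is not a global minimum. □
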